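# A SHARP CONVEXITY THRESHOLD FOR SET-VALUED OPTIMIZATION WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Lagrange multiplier rule is proved for weak minimizers of set-valued problems with a solid objective cone and with equality constraints, or constraint cones with empty interior. It requires a convex cone approximating the image set and a closedness condition. The sections of the image need not be convex: the midpoint of two values $w,w'$ may miss them by $\theta\|w-w'\|+\eta\max\{\|w\|,\|w'\|\}$, provided $\theta+\sqrt\eta<1/6$. For a weight $\alpha\le 1/2$ the threshold is $\alpha(1-\alpha)/(1+\alpha)$. At the threshold the rule fails in $\ell^1$ with $\eta=0$ and, for every $\eta>0$, in some finite-dimensional space.

**Key words:** Set-valued maps, multiplier rules, contingent epiderivative, approximate convexity, equality constraints.

**RESUMEN**

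Se demuestra una regla de multiplicadores para minimizadores débiles con cono objetivo sólido y restricciones de igualdad. Se suponen una aproximación cónica convexa, una condición de clausura y una cota del defecto de convexidad con $\theta+\sqrt\eta<1/6$. Para $\theta=1/6$ la regla falla en $\ell^1$ con $\eta=0$ y, para cada $\eta>0$, en algún espacio de dimensión finita.

MSC: 49K27, 90C46

## 1. INTRODUCTION AND NOTATION

Multiplier rules in terms of the contingent epiderivative were obtained by Götz-Jahn (2000) for cone-convex maps. Rodríguez-Marín and Alonso, in their Theorem 3.4, replaced convexity by pseudoconvexity, generalized convexlikeness and an asymptotic compactness condition. Weaker convexity hypotheses and characterizations appear in Yang-Li-Wang (2001), Flores-Bazán-Hadjisavvas-Vera (2007) and Flores-Bazán-Mastroeni (2015). These arguments rest on solid cones, whose interior absorbs the error of a first-order approximation.

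An equality constraint absorbs no error. The usual remedies are exact convexity of an image set with an interior condition, as in Jeyakumar (1985) and Zeng (2017), metric regularity, or continuity and Brouwer's theorem, as in Halkin (1974). García-Castaño and Melguizo-Padial (2026) dispense with convexity, but their multipliers are convex processes instead of linear functionals.

Our standing assumptions are the following. $X,Y,Z,W$ are real normed spaces, and $Z=\{0\}$ or $W=\{0\}$ is allowed. The convex pointed cones $K_Y\subset Y$ and $K_Z\subset Z$ have nonempty interior. The maps $F,G,J$ assign nonempty subsets of $Y,Z,W$ to the points of a set $M\subset X$. We study the problem

$$(1)\qquad\begin{cases}\min F(x)\\ G(x)\cap(-K_Z)\ne\varnothing,\quad 0\in J(x),\quad x\in M.\end{cases}$$

A constraint $G_1(x)\cap(-K_1)\neq\varnothing$ with an arbitrary convex cone $K_1$ is included by taking $J=G_1+K_1$.

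Our purpose is to find how much nonconvexity the constraint $0\in J(x)$ tolerates. Section 2 shows that a fixed proportional defect of convexity is harmless below an explicit threshold, and constructs extremal sets at the threshold. Section 3 gives the multiplier rule (Theorem 3.3), under a tangential approximation and a closedness condition. It then proves that the threshold cannot be raised in the class of all normed spaces, nor, when $\eta>0$, in the class of finite-dimensional ones (Theorem 3.6).

Corollary 3.5 removes the compactness condition from the theorem of Rodríguez-Marín and Alonso and extends it, under the new conditions, to arbitrary convex constraint cones in finite dimension. Their convexlikeness hypothesis has to be centered at the minimizer, as Example 3.7 shows. For $W=\{0\}$ our proof is a standard separation argument. What we believe to be new is the case $W\neq\{0\}$ and the exact threshold.

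**Definition 1.1.** A pair $(x_0,y_0)$ with $x_0$ feasible and $y_0\in F(x_0)$ is a *weak minimizer* of (1) if no feasible $x$ satisfies $F(x)\cap(y_0-\operatorname{int}K_Y)\ne\varnothing$.

Products carry the maximum norm, $K^*$ is the dual cone of $K$, and $\operatorname{cone}(S)=\{ts:t\ge0,\ s\in S\}$. The contingent and adjacent cones to $S$ at $s$ are the closed cones

$$T(S;s)=\Big\{\xi:\liminf_{t\downarrow0}\frac{\operatorname{dist}(s+t\xi,S)}t=0\Big\},\qquad T^\flat(S;s)=\Big\{\xi:\lim_{t\downarrow0}\frac{\operatorname{dist}(s+t\xi,S)}t=0\Big\}.$$

**Definition 1.2.** Let $H$ be a set-valued map on $M$ into a space ordered by a cone $K$. Let $h_0\in H(x_0)$ and $\operatorname{epi}H=\{(x,h):x\in M,\ h\in H(x)+K\}$.

a) The *contingent epiderivative* $DH(x_0,h_0)$, when it exists, is the single-valued map whose epigraph is $T(\operatorname{epi}H;(x_0,h_0))$.

b) $H$ is *$K$-pseudoconvex* at $(x_0,h_0)$ if $\operatorname{epi}H-(x_0,h_0)\subset T(\operatorname{epi}H;(x_0,h_0))$.

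c) $H$ is *generalized $K$-convexlike* if $\operatorname{cone}(H(M))+K$ is convex.

## 2. APPROXIMATE CONVEXITY AND DENSITY

For $0<\alpha\le1/2$ we put

$$\theta^*(\alpha)=\frac{\alpha(1-\alpha)}{1+\alpha},\qquad\text{so that}\qquad\theta^*(1/2)=\frac16 .$$

**Definition 2.1.** Let $\theta,\eta\ge0$. A set $S\subset W$ is *$(\alpha,\theta,\eta)$-convex* if, for all $w,w'\in S$,

$$\operatorname{dist}(\alpha w+(1-\alpha)w',S)\le\theta\|w-w'\|+\eta\max\{\|w\|,\|w'\|\}.$$

For $\alpha=1/2$ and $\eta=0$ this is a linear bound on the modulus of nonconvexity of Balashov-Repovš (2010). It is a two-point relative of the paraconvexity of Michael (1959). For $\eta>0$ the set may be totally disconnected.

The next result uses successive approximation in the manner of Graves (1950). At each step a second point is chosen so as to cancel the error of the first.

**Proposition 2.2.** Let $\theta+\sqrt\eta<\theta^*(\alpha)$ and $L\ge0$. There are constants $R\ge4$ and $\Lambda\ge0$, depending only on $\alpha,\theta,L$, with the following property. Let $(S_s)_{s\ge0}$ be a nondecreasing family of subsets of $W$, let $d>0$, and suppose that

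i) $\operatorname{dist}(x,S_0)<d$ whenever $\|x\|\le(R-1)d$;

ii) for $0\le s\le\Lambda d$ and $w,w'\in S_s$ with $m=\max\{\|w\|,\|w'\|\}\le Rd$,

$$\operatorname{dist}(\alpha w+(1-\alpha)w',S_{s+Lm})\le\theta\|w-w'\|+\eta m .$$

Then $0\in\operatorname{cl}S_{\Lambda d}$ and $0\in\operatorname{int}\operatorname{cl}\operatorname{conv}S_{\Lambda d}$.

**Proof.** Define

$$\sigma=1-\alpha-\theta\,\frac{1+\alpha}\alpha=\frac{1+\alpha}{\alpha}\big(\theta^*(\alpha)-\theta\big)\in(0,1),\qquad q=1-\frac\sigma2,\qquad R=\frac2{\alpha\sigma},\qquad\Lambda=\frac{LR}{1-q}.$$

Since $\eta<\alpha^2\sigma^2/(1+\alpha)^2\le\alpha\sigma^2/4$, we have $\eta R\le\sigma/2$. Put $d_k=q^kd$ and $s_k=LR\sum_{j<k}d_j\le\Lambda d$. We prove by induction that

$$(2)\qquad\operatorname{dist}(x,S_{s_k})<d_k\quad\text{whenever }\|x\|\le(R-1)d_k .$$

For $k=0$ this is i). Assume (2) for $k$ and let $\|x\|\le(R-1)d_{k+1}$. Choose $w'\in S_{s_k}$ with $\|w'-x\|<d_k$, and set

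$$\tilde x=x-\frac{1-\alpha}\alpha(w'-x).$$

As $(R-1)(1-q)=1/\alpha-\sigma/2\ge(1-\alpha)/\alpha$, we have $\|\tilde x\|\le(R-1)d_k$. So there is $w\in S_{s_k}$ with $\|w-\tilde x\|<d_k$. Both $w$ and $w'$ have norm at most $Rd_k$, and

$$\alpha w+(1-\alpha)w'-x=\alpha(w-\tilde x),\qquad\|w-w'\|\le\|w-\tilde x\|+\frac{\|w'-x\|}\alpha<\frac{1+\alpha}\alpha d_k .$$

By ii) and monotonicity of the family,

$$\operatorname{dist}(x,S_{s_{k+1}})<\Big(\alpha+\theta\,\frac{1+\alpha}\alpha+\eta R\Big)d_k\le\Big(1-\sigma+\frac\sigma2\Big)d_k=d_{k+1}.$$

This proves (2), and $x=0$ gives $0\in\operatorname{cl}S_{\Lambda d}$.

Finally, by i), every functional of norm one has supremum at least $(R-2)d$ on $S_0$. By the separation theorem, $\operatorname{cl}\operatorname{conv}S_0$ contains the ball of radius $(R-2)d$ about $0$. □

We now show that $\theta^*(\alpha)$ is the exact limit of this phenomenon. The examples use summing functionals, familiar from the study of reflexivity in James (1964). Let $I$ be $\mathbb N$ or a finite linearly ordered set, and let $1_k$ be the unit vectors of $\ell^1(I)$. Put

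$$\tau_k(y)=\sum_{j\ge k}y_j\quad(k\in I),\qquad\tau_\infty=0,\qquad P(y)=\max_{k\in I\cup\{\infty\}}\tau_k(y).$$

The maximum is attained because the tails of a summable sequence tend to $0$. The function $P$ is $1$-Lipschitz and $0\le P(y)\le\|y\|$.

**Proposition 2.3.** For $y,y'\in\ell^1(I)$ and $0<\alpha\le1/2$,

$$P(\alpha y+(1-\alpha)y')\ge\min\{P(y),P(y')\}-\theta^*(\alpha)\|y-y'\|.$$

**Proof.** Let $P(y)=\tau_k(y)$, $P(y')=\tau_l(y')$, $x=\alpha y+(1-\alpha)y'$ and $v=y-y'$. We may assume that $D=\min\{P(y),P(y')\}-P(x)$ is positive. From $y-x=(1-\alpha)v$ and $y'-x=-\alpha v$ we get

$$\tau_k(v)\ge\frac D{1-\alpha},\qquad-\tau_l(v)\ge\frac D\alpha .$$

If $l\le k$, the coefficients of $2\tau_k-\tau_l$ lie in $\{0,1,-1\}$, so

$$\|v\|\ge\frac{2D}{1-\alpha}+\frac D\alpha=\frac D{\theta^*(\alpha)}.$$

If $k\le l$, the same is true of the coefficients of $\tau_k-2\tau_l$. Then $\|v\|\ge D/(1-\alpha)+2D/\alpha\ge D/\theta^*(\alpha)$, because $\alpha\le1/2$. □

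**Proposition 2.4.** The closed set $S=\{w\in\ell^1:P(w)\ge1\}$ is $(\alpha,\theta^*(\alpha),0)$-convex for every $\alpha\in(0,1/2]$. Moreover $0\notin S$, $2S\subset S$, and $\operatorname{dist}(w,S)\le1$ for all $w$.

**Proof.** Let $P(w)<1$. For every $k\in\mathbb N$ the point $w+(1-\tau_k(w))1_k$ lies in $S$. Since $\sup_{k\in\mathbb N}\tau_k(w)=P(w)$, we get $\operatorname{dist}(w,S)\le1-P(w)\le1$. Proposition 2.3 now gives the convexity assertion. The rest is immediate. □

This example needs a coordinate that comes after any finitely many given ones, which a finite linear order cannot provide. A substitute comes from the following theorem, whose proof rests on a result of Haight (1973) in additive number theory.

**Theorem 2.5** (Anbalagan-Huang-Lovett-Norin-Vetta-Wu (2015))**.** For all positive integers $g,N$ there is a finite directed graph with no directed cycle of length at most $g$, in which every set of at most $N$ vertices has a common out-neighbour.

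The original statement, with in-neighbours, is obtained by reversing all arcs. We combine it with a slowly varying truncation, suggested by the nearly additive logarithmic maps of Ribe (1979).

**Proposition 2.6.** For every $\eta\in(0,1]$ there are a finite set $I$ and a closed set $S\subset\ell^1(I)$ which is $(\alpha,\theta^*(\alpha),\eta)$-convex for every $\alpha\in(0,1/2]$ and satisfies

$$\{\|x\|\ge2/\eta\}\subset S\subset\{\|x\|\ge1\},\qquad\operatorname{dist}(x,S)\le2\ \text{ for all }x.$$

**Proof.** Put $R=2/\eta$, $\varepsilon=\eta/(8R)$ and $t_0=\varepsilon\exp(-1/\varepsilon)$. Fix integers $Q\ge2/\eta$ and $N\ge R/t_0$, and let $g_i=(2N+1)^i$. Let $I$ be the vertex set of a graph given by Theorem 2.5 for $g_{Q+1}$ and $N$. This graph has no closed directed walk of length between $1$ and $g_{Q+1}$.

a) *Truncation.* Let $\chi(t)=0$ for $0\le t\le t_0$, and $\chi(t)=\min\{1,\varepsilon\log(t/t_0)\}$ for $t\ge t_0$. Thus $\chi(t)=1$ for $t\ge\varepsilon$. Define $(\Psi x)_j=x_j\chi(|x_j|)$. Then $\|\Psi x\|\le\|x\|$, and the support of $\Psi x$ has at most $N$ elements when $\|x\|<R$.

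For $0<|t|\le m$ we have

$$|t\chi(|t|)-t\chi(m)|\le\varepsilon|t|\log(m/|t|)\le\varepsilon m/2 .$$

Let $\|a\|,\|b\|<R$. Applying this bound in each coordinate, with $m=\max\{|a_j|,|b_j|\}$, and summing, we obtain

$$(3)\qquad\|\Psi(\alpha a+(1-\alpha)b)-\alpha\Psi a-(1-\alpha)\Psi b\|\le2\varepsilon R,\qquad\|\Psi a-\Psi b\|\le\|a-b\|+2\varepsilon R .$$

b) *Orders.* Call a linear order on $U\subset I$ *$i$-compatible* if $j$ precedes $k$ whenever $j,k\in U$ and some directed walk of length between $1$ and $g_i$ leads from $j$ to $k$. Restrictions of such orders are again $i$-compatible.

We claim that, for $0\le i\le Q$ and $|U'|\le2N$, every $(i+1)$-compatible order on $U$ extends to an $i$-compatible order on $U\cup U'$.

On $U\cup U'$ write $j\Rightarrow k$ if a walk of length between $1$ and $g_i$ leads from $j$ to $k$, or if $j,k\in U$ and $j$ precedes $k$. Suppose this relation has a cycle, and take a simple one. If it avoids $U$, it gives a closed walk of length at most $2Ng_i$, which is impossible. Otherwise cut it at its vertices in $U$. Each piece either is a step of the given order or gives a walk of length at most $(2N+1)g_i=g_{i+1}$. In both cases its initial vertex strictly precedes its final vertex, which is impossible around a cycle.

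So the relation is acyclic, and any linear extension of it proves the claim. Taking $U=\varnothing$ shows that $i$-compatible orders exist on every set of at most $2N$ vertices.

c) *The set.* For $\|x\|<R$ and $0\le i\le Q$, let $P_i(x)$ be the minimum of $P(\Psi x)$ over the $i$-compatible orders on the support of $\Psi x$. It is $0$ if the support is empty. Define

$$S'=\{x:\|x\|\ge R\}\cup\{x:\|x\|<R,\ P_i(x)\ge i/Q\text{ for }0\le i\le Q\}.$$

Since $P_Q(x)\le\|x\|$, all points of $S'$ have norm at least $1$. We claim that, for $\|x\|<R$ and $c\ge0$,

$$(4)\qquad P_i(x)\ge i/Q-c\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{dist}(x,S')\le c+2\varepsilon .$$

Let $f$ be a common out-neighbour of the support of $\Psi x$. There are no loops, so $f$ is not in that support and $|x_f|\le t_0\le\varepsilon$. Put $x'=x+(c+2\varepsilon)1_f$. If $\|x'\|\ge R$, then $x'\in S'$.

Otherwise note that $x'_f\ge c+\varepsilon$, so $\Psi x'=\Psi x+x'_f1_f$. The vertex $f$ comes last in every compatible order on the support of $\Psi x'$. Hence $P_i(x')\ge P_i(x)+c$ for all $i$, and again $x'\in S'$. This proves (4).

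Taking $c=1$ shows that $\operatorname{dist}(x,S')\le2$ for all $x$.

d) *Approximate convexity.* Let $a,b\in S'$, $m=\max\{\|a\|,\|b\|\}$ and $x=\alpha a+(1-\alpha)b$. If $m\ge R$, then $\operatorname{dist}(x,S')\le2\le\eta m$.

Let $m<R$ and $1\le i\le Q$. Choose an $i$-compatible order attaining $P_i(x)$. By b), extend it to an $(i-1)$-compatible order on the union of the supports of $\Psi x$, $\Psi a$ and $\Psi b$. For this order

$$P(\Psi x)=P_i(x),\qquad P(\Psi a)\ge\frac{i-1}Q,\qquad P(\Psi b)\ge\frac{i-1}Q .$$

By Proposition 2.3, (3) and $\theta^*(\alpha)\le1/2$,

$$P_i(x)\ge\frac iQ-c,\qquad\text{where}\quad c=\theta^*(\alpha)\|a-b\|+\frac1Q+3\varepsilon R .$$

This also holds for $i=0$, since $P_0\ge0$. From (4), $R\ge2$ and $m\ge1$ we obtain

$$\operatorname{dist}(x,S')\le\theta^*(\alpha)\|a-b\|+\frac1Q+4\varepsilon R\le\theta^*(\alpha)\|a-b\|+\eta m .$$

All the required properties pass to $S=\operatorname{cl}S'$. □

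## 3. A MULTIPLIER RULE FOR WEAK MINIMIZERS

Let $(x_0,y_0)$ be a weak minimizer of (1) and fix $z_0\in G(x_0)\cap(-K_Z)$. We write

$$V=Y\times Z,\quad K=K_Y\times K_Z,\quad E=V\times W,\quad H=F\times G\times J,\quad h_0=(y_0,z_0,0).$$

The space $E$ is ordered by $K\times\{0\}$. Fix $e\in V$ such that $K$ contains the closed ball of radius $1$ about $e$. The *image set* and its *sections* are

$$A=H(M)+(K\times\{0\})-h_0,\qquad A(p)=\{w:(p,w)\in A\}\quad(p\in V).$$

Thus $0\in A$, and $A(p)\subset A(p+k)$ for $k\in K$. The set of *improving levels* is

$$\Pi=\{(y,z):y\in-\operatorname{int}K_Y,\ z+z_0\in-\operatorname{int}K_Z\}.$$

It is open and convex, and $0\in\operatorname{cl}\Pi$. Hence $t\Pi\subset\Pi$ for $0<t\le1$. By weak minimality,

$$(5)\qquad0\notin A(p)\quad\text{for all }p\in\Pi .$$

We consider two conditions. Each is required for some $r>0$ and all $p\in\Pi$ with $\|p\|\le r$.

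**(T)** There are $\alpha\in(0,1/2]$ and $\theta,\eta,L\ge0$, independent of $p$, such that for all $w,w'\in A(p)$ with $m=\max\{\|w\|,\|w'\|\}\le r$,

$$\operatorname{dist}\big(\alpha w+(1-\alpha)w',\,A(p+Lme)\big)\le\theta\|w-w'\|+\eta m .$$

**(C)** If $0\in\operatorname{cl}A(p)$ and $0\in\operatorname{int}\operatorname{cl}\operatorname{conv}A(p)$, then $0\in A(p+\varepsilon e)$ for every $\varepsilon>0$.

Condition (C) holds whenever $A$ is closed near $0$. Both conditions hold, with $\theta=\eta=0$, in each of the following classical situations.

- $W=\{0\}$.
- $A$ is convex, and $\dim W<\infty$ or $\operatorname{int}A\ne\varnothing$. In the first case (C) holds because a convex section and its closure have the same interior. In the second it follows from $(p+\operatorname{int}K)\times\operatorname{int}\operatorname{cl}A(p)\subset\operatorname{int}\operatorname{cl}A=\operatorname{int}A$.
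- $A$ has the covering property associated with metric regularity: for some $L'$ and all small $p,w,w''$, the relation $w\in A(p)$ implies $w''\in A(p+L'\|w''-w\|e)$.

**Definition 3.1.** A convex cone $C$ with $K\times\{0\}\subset C\subset E$ is *admissible* if it has nonempty interior relative to its closed linear span and, for each $p$ with $(p,0)\in\operatorname{int}C$, there is $\rho>0$ such that

$$(6)\qquad\liminf_{t\downarrow0}\ \sup_{\|w\|\le\rho}\frac{\operatorname{dist}(t(p,w),A)}t=0 .$$

**Proposition 3.2.** A convex cone $C\supset K\times\{0\}$ is admissible in each of these cases:

a) $W=\{0\}$ and $C\subset T(A;0)$;

b) $\dim W<\infty$ and $C\subset T^\flat(A;0)$;

c) $A$ is convex with nonempty interior and $C=\operatorname{cone}(A)$.

**Proof.** In a) and b) the span of $C$ is $V\times W_0$, where $W_0$ is a finite-dimensional subspace. Choose $c_1,\dots,c_n\in C$ whose $W$-components form a basis of $W_0$. The points $(k,0)+\sum s_ic_i$, with $k\in\operatorname{int}K$ and $s_i>0$, form a nonempty open subset of $V\times W_0$ contained in $C$.

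In a), (6) is the definition of $T(A;0)$.

In b), choose $\rho$ so that $(p,w)\in C$ for $\|w\|\le\rho$. The functions $w\mapsto\operatorname{dist}(t(p,w),A)/t$ are $1$-Lipschitz and tend to $0$ pointwise on this compact ball. Hence they tend to $0$ uniformly on it.

In c), $\operatorname{int}C\neq\varnothing$. Let $\xi\in\operatorname{int}C$ and $a\in\operatorname{int}A$. For small $\varepsilon>0$ we have $\xi-\varepsilon a\in sA$ for some $s\ge0$, so $\xi\in(s+\varepsilon)\operatorname{int}A$. Since $A$ is convex and contains $0$, a fixed ball about $\xi$ lies in $A/t$ for all small $t$. □

**Theorem 3.3.** Let $(x_0,y_0)$ be a weak minimizer of (1) and let $C$ be an admissible cone. Assume (C), and assume (T) with

$$(7)\qquad\theta+\sqrt\eta<\frac{\alpha(1-\alpha)}{1+\alpha}.$$

Then there exist $u\in K_Y^*$, $v\in K_Z^*$ and $\lambda\in W^*$, not all zero, such that $v(z_0)=0$ and

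$$u(y)+v(z)+\lambda(w)\ge0\quad\text{for all }(y,z,w)\in\operatorname{cl}C .$$

If the set $\{(z+sz_0,w):(y,z,w)\in C,\ s\ge0\}$ is dense in $Z\times W$, then $u\ne0$.

**Proof.** a) We first show that

$$(8)\qquad(\Pi\times\{0\})\cap\operatorname{int}C=\varnothing .$$

Suppose that $p\in\Pi$ and $(p,0)\in\operatorname{int}C$. Take $\rho$ from (6), and $R,\Lambda$ from Proposition 2.2. Choose $\mu>0$ with $p+\mu e\in\Pi$, and then $\delta>0$ with

$$(R-1)\delta\le\rho,\qquad(1+\Lambda)\delta\le\mu .$$

By (6) there is $t\in(0,1]$ with $t(\|p\|+\mu\|e\|)\le r$, $R\delta t\le r$ and

$$\operatorname{dist}(t(p,w),A)<\delta t\quad\text{for }\|w\|\le\rho .$$

Put $d=\delta t$, $p_s=tp+(d+s)e$ and $S_s=A(p_s)$. We check the hypotheses of Proposition 2.2.

If $\|x\|\le(R-1)d$, there is $(p',w')\in A$ with $\|p'-tp\|<d$ and $\|w'-x\|<d$. By the choice of $e$ we have $p_0-p'\in K$, so $w'\in S_0$. This is i).

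For $0\le s\le\Lambda d$, the point $p_s/t$ lies on the segment from $p$ to $p+\mu e$. Hence $p_s\in\Pi$ and $\|p_s\|\le r$, and (T) gives ii).

Proposition 2.2 and (C) now yield $0\in A(p_{\Lambda d}+\varepsilon e)$ for every $\varepsilon>0$. As $\Pi$ is open, this contradicts (5). So (8) holds.

b) Suppose that $\operatorname{int}C\ne\varnothing$. By (8) and the Hahn-Banach theorem, some nonzero $(u,v,\lambda)\in E^*$ is nonnegative on $C$ and nonpositive on $\Pi\times\{0\}$. From $K\times\{0\}\subset C$ we get $u\in K_Y^*$ and $v\in K_Z^*$, whence $v(z_0)\le0$. From $(0,-z_0)\in\operatorname{cl}\Pi$ we get $v(z_0)\ge0$.

Suppose that $\operatorname{int}C=\varnothing$. By admissibility the closed span of $C$ is a proper subspace, so some nonzero functional vanishes on $C$. It vanishes on $K\times\{0\}$, hence on $V\times\{0\}$, and it has the required form with $u=0$ and $v=0$.

c) If $u=0$, then $(v,\lambda)$ is nonnegative on the last set in the statement. When that set is dense, $(v,\lambda)=0$, which is impossible. □

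**Corollary 3.4.** Let $(x_0,y_0)$ be a weak minimizer of (1). Suppose that $DH(x_0,h_0)$ exists and that the closure of its range plus $K\times\{0\}$ is convex. Assume either that $W=\{0\}$, or that $\dim W<\infty$, the contingent and adjacent cones to $\operatorname{epi}H$ at $(x_0,h_0)$ coincide, and (T), (C), (7) hold.

Then there are $u\in K_Y^*$, $v\in K_Z^*$ and $\lambda\in W^*$, not all zero, with $v(z_0)=0$ and $u(y)+v(z)+\lambda(w)\ge0$ for every value $(y,z,w)$ of $DH(x_0,h_0)$.

**Proof.** The projection onto $E$ maps $\operatorname{epi}H-(x_0,h_0)$ onto $A$. It therefore maps contingent vectors into $T(A;0)$ and adjacent vectors into $T^\flat(A;0)$. So the convex cone in the statement is admissible by Proposition 3.2, and Theorem 3.3 applies. □

We return to the problem of Rodríguez-Marín and Alonso, in which $J$ is absent. In the next statement only, $K_Z$ may have empty interior.

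**Corollary 3.5.** Let $K_Z$ be any convex cone, let $(x_0,y_0)$ be a weak minimizer of (1) without $J$, and let $z_0\in G(x_0)\cap(-K_Z)$. Put

$$B=(F\times G)(M)+K-(y_0,z_0).$$

Suppose that $\operatorname{cl}\operatorname{cone}(B)$ is convex, which is the case if $F\times G-(y_0,z_0)$ is generalized $K$-convexlike. Assume one of the following:

a) $\operatorname{int}K_Z\ne\varnothing$ and $F\times G$ is $K$-pseudoconvex at $(x_0,(y_0,z_0))$;

b) $\dim Z<\infty$, $B\subset T^\flat(B;0)$, and (T), (C), (7) hold when the constraint is written as $0\in G(x)+K_Z$.

Then there is a nonzero $(u,v)\in K_Y^*\times K_Z^*$ with $v(z_0)=0$ which is nonnegative on $\operatorname{cl}\operatorname{cone}(B)$. In particular it is nonnegative on $B$ and, if the contingent epiderivative of $F\times G$ exists, on all its values.

**Proof.** Since $K\subset B$, we have $\operatorname{cone}(B)=\operatorname{cone}((F\times G)(M)-(y_0,z_0))+K$. This justifies the remark on convexlikeness. The values of the epiderivative lie in $T(B;0)\subset\operatorname{cl}\operatorname{cone}(B)$.

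a) Here $A=B$, and pseudoconvexity gives $B\subset T(B;0)$. So $C=\operatorname{cl}\operatorname{cone}(B)$ is admissible by Proposition 3.2 a), and Theorem 3.3 applies.

b) The rewritten problem has no inequality constraint, and its image set is $A=B+(0,z_0)$. As $-z_0\in K_Z$, we have $B+s(0,z_0)\subset A$ for $0\le s\le1$. Hence the convex cone

$$C=\operatorname{cl}\operatorname{cone}(B)+\mathbb R_+(0,z_0)$$

lies in $T^\flat(A;0)$, and it is admissible by Proposition 3.2 b). Theorem 3.3 gives a nonzero $(u,v)$ that is nonnegative on $C$. Since $C$ contains $K$ and $(0,z_0)$, we get $v\in K_Z^*$ and $v(z_0)=0$. □

**Theorem 3.6.** Let either $\eta=0$ and $W=\ell^1$, or $\eta\in(0,1]$ and $W$ be the finite-dimensional space of Proposition 2.6. There is a problem (1) with $Y=\mathbb R$, $Z=\{0\}$, linear $F,J$ and closed $M$, having a minimizer at which:

a) $A$ is closed and $C=E$ is admissible;

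b) (T) holds with this $\eta$, with $L=0$ and with $\theta=\theta^*(\alpha)$, simultaneously for all $\alpha\in(0,1/2]$;

c) $H$ is pseudoconvex and its contingent epiderivative is the identity;

d) no nonzero multiplier is nonnegative on $C$, or even on $\{DH(x_0,h_0)(x-x_0):x\in M\}$.

**Proof.** Take $S$ from Proposition 2.4 with $c=2$, or from Proposition 2.6 with $c=2/\eta$. In both cases $cS\subset S$, so the sets $c^{-2k}S$ increase with $k$. In $X=\mathbb R\times W$ define

$$M=\big([0,\infty)\times W\big)\cup\bigcup_{k\ge0}\big([-c^{-k},\infty)\times c^{-2k}S\big),\qquad F(p,w)=\{p\},\qquad J(p,w)=\{w\}.$$

The set $M$ is closed. Since $0\notin S$, the origin is a minimizer, and $A=M$.

For $-c^{-k}\le p<-c^{-k-1}$ we have $A(p)=c^{-2k}S$. Definition 2.1 is invariant under dilations, so b) holds. For the same $p$ and every $w$,

$$\operatorname{dist}((p,w),M)\le2c^{-2k}\le2c^2p^2 .$$

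For $p\ge0$ this distance is zero. Therefore (6) holds for all $p$ and $\rho$, and $T^\flat(M;0)=X$. This gives a) and c).

Finally, let $up+\lambda(w)\ge0$ on $M$. Since $M\supset[0,\infty)\times W$, we get $\lambda=0$ and $u\ge0$. Since $M$ contains points with $p<0$, we get $u=0$. □

Theorems 3.3 and 3.6 give a complete answer for two-point conditions with $\eta=0$. Let $\theta(\cdot)$ be any nonnegative function on $(0,1/2]$, and impose (T) with $\theta=\theta(\alpha)$ for every $\alpha$. Together with (C), this implies the rule for all admissible cones in all normed spaces *if and only if* $\theta(\alpha)<\theta^*(\alpha)$ for at least one $\alpha$.

We do not determine the best constant for other individual spaces, such as Euclidean ones, nor for the class of finite-dimensional spaces when $\eta=0$.

**Example 3.7.** The centering in Corollary 3.5 is necessary. Let $M=X=\mathbb R$, $K_Y=\mathbb R^2_+$, $K_Z=\mathbb R_+$, $W=\{0\}$ and

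$$F(x)=\{(x-1,\min\{-x,-2x\})\},\qquad G(x)=\{-1\}.$$

Then $(0,(-1,0))$ is a weak minimizer. The translated epigraph is a closed cone, so $H$ is pseudoconvex and

$$DH(x_0,h_0)(x)=(x,\min\{-x,-2x\},0).$$

The cone generated by $M$ is closed and locally compact, and the epiderivative takes a value in $-K$ only at $x=0$. These are the conditions (2) of Rodríguez-Marín and Alonso. Moreover $H(1/2)\subset-\operatorname{int}K$, so $\operatorname{cone}(H(M))+K=\mathbb R^3$ is convex.

Thus all the printed hypotheses of their Theorem 3.4 hold. However, $v(z_0)=0$ forces $v=0$, and $x=\pm1$ give $u_2\ge u_1\ge2u_2\ge0$, so $u=0$. The reason is that generalized convexlikeness is not preserved by the translation made in part b) of the proof of their Proposition 3.3.

**Example 3.8.** The remaining hypotheses cannot simply be omitted. Let $Y=W=\mathbb R$, $Z=\{0\}$, $e=1$, $F(p,w)=\{p\}$ and $J(p,w)=\{w\}$. In both cases below the origin is a minimizer with no nonzero multiplier on $\mathbb R^2$.

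a) Let $M=\{p\ge0\}\cup\{w\ne0\}$. Then $C=\mathbb R^2$ is admissible and (T) holds with $\theta=\eta=0$, but (C) fails.

b) Let $(\kappa_n)$ be a sequence of nonzero numbers which is dense in $\mathbb R$. Choose $t_n\downarrow0$ with $\kappa_nt_n\to0$ and $t_{n+1}\le|\kappa_n|t_n$, and let

$$M=\{p\ge0\}\cup\{(-t_n,\kappa_nt_n):n\ge1\}.$$

Then $A$ is closed and $T(A;0)=\mathbb R^2$. Two distinct points of $A(p)$, with $p<0$, satisfy $m\ge|p|$. So (T) holds with $\theta=\eta=0$ and $L=1$. Hence, when $W\ne\{0\}$, the contingent cone cannot replace the adjacent cone in the multiplier rule.

**Example 3.9.** Let $Y=W=\mathbb R$, $Z=\{0\}$, $e=1$ and $\Gamma=\{0\}\cup\{\pm1/n:n\ge1\}$. On $M=\Gamma\times\mathbb R$ define

$$F(x)=\{x_1-x_1^2+|x_2|\},\qquad J(x)=\{x_1\}.$$

The origin is a minimizer, and $A=\{(p,w):w\in\Gamma,\ p\ge w-w^2\}$ is closed. Since $\operatorname{dist}(t,\Gamma)\le t^2$ for $|t|\le1$, the cone $C=\{p\ge w\}$ lies in $T^\flat(A;0)$.

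Let $w,w'\in A(p)$ and $m=\max\{|w|,|w'|\}$. Then $p\ge-2m$. A point $w''\in\Gamma$ nearest to $(w+w')/2$ satisfies $|w''|\le m$, so $w''\in A(p+3m)$. Thus (T) holds with $\alpha=1/2$, $\theta=0$, $L=3$ and $\eta=r$, and (7) holds for $r<1/36$.

Theorem 3.3 applies, and $(u,\lambda)=(1,-1)$ is a multiplier. No nonzero multiplier is nonnegative on $A$ itself, so the convexlike rules cannot give this conclusion. The range of $J$ is countable, so neither metric regularity nor a fixed point argument is available.

## REFERENCES

ANBALAGAN, Y., H. HUANG, S. LOVETT, S. NORIN, A. VETTA and H. WU (2015): "Large supports are required for well-supported Nash equilibria", **APPROX/RANDOM 2015**, LIPIcs 40, 78-84.

BALASHOV, M.V. and D. REPOVŠ (2010): "Weakly convex sets and modulus of nonconvexity", **Journal of Mathematical Analysis and Applications**, 371, 113-127.

FLORES-BAZÁN, F., N. HADJISAVVAS and C. VERA (2007): "An optimal alternative theorem and applications to mathematical programming", **Journal of Global Optimization**, 37, 229-243.

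FLORES-BAZÁN, F. and G. MASTROENI (2015): "Characterizing FJ and KKT conditions in nonconvex mathematical programming with applications", **SIAM Journal on Optimization**, 25, 647-676.

GARCÍA-CASTAÑO, F. and M.A. MELGUIZO-PADIAL (2026): "Process-based Lagrange multipliers for nonconvex set-valued optimization", arXiv:2602.06186.

GÖTZ, A. and J. JAHN (2000): "The Lagrange multiplier rule in set-valued optimization", **SIAM Journal on Optimization**, 10, 331-344.

GRAVES, L.M. (1950): "Some mapping theorems", **Duke Mathematical Journal**, 17, 111-114.

HAIGHT, J.A. (1973): "Difference covers which have small k-sums for any k", **Mathematika**, 20, 109-118.

HALKIN, H. (1974): "Implicit functions and optimization problems without continuous differentiability of the data", **SIAM Journal on Control**, 12, 229-236.

JAMES, R.C. (1964): "Weak compactness and reflexivity", **Israel Journal of Mathematics**, 2, 101-119.

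JEYAKUMAR, V. (1985): "Convexlike alternative theorems and mathematical programming", **Optimization**, 16, 643-652.

MICHAEL, E. (1959): "Paraconvex sets", **Mathematica Scandinavica**, 7, 372-376.

RIBE, M. (1979): "Examples for the nonlocally convex three space problem", **Proceedings of the American Mathematical Society**, 73, 351-355.

RODRÍGUEZ-MARÍN, L. and M. ALONSO: "Pseudoconvexity in set-valued optimization".

YANG, X.M., D. LI and S.Y. WANG (2001): "Near-subconvexlikeness in vector optimization with set-valued functions", **Journal of Optimization Theory and Applications**, 110, 413-427.

ZENG, R. (2017): "Lagrangian multipliers for presubconvexlike optimization problems of set-valued maps", arXiv:1706.03728.
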